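\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\br}{\bar\rho}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\clip}{clip}

\title{Reconstruction limit of compressed sensing from arbitrary Fourier
samples: Stationary signals, coherent aliasing and universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex reconstruction of a stationary signal, generated from
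i.i.d.\ noise, from an arbitrary deterministic set of Fourier coefficients
(symmetric and containing the zero frequency). Along subsequences, the
sampling patterns converge to a density on the dual of an abelian group
that records their coherent aliasing. We prove a variational formula, in
terms of this density, for the minimum of a strongly convex local cost.
For $\ell_1$ and total variation costs, and jump sets of finite range, it
gives the sharp condition for stable reconstruction. If the jump signs also
have finite range and the sidelobes are polylogarithmically small, the
reconstruction is perfect. This determines the stability threshold for
equally spaced radial lines. For i.i.d.\ symmetric sparse signals, a pattern
and all its random enlargements have the Donoho--Tanner limit for stable
reconstruction if and only if its largest sidelobe tends to zero.
\end{abstract}

\section{Introduction}

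Compressed sensing (CS) recovers a signal from few linear measurements by
exploiting its structure. One of its founding experiments reconstructed a
piecewise constant image by total variation (TV) minimization, from Fourier
coefficients on equally spaced radial lines \cite{CRT}. The signal there is
correlated, the cost is not separable, and the measurements are not random.
Each of these features is an obstacle to locating the reconstruction limit.

We consider a real signal $x^0$ on the torus $\Lambda=(\Z/n\Z)^d$, which
has $N=n^d$ sites. A \emph{mask} is a set $\Omega=-\Omega$ of discrete
frequencies containing $0$. Let $P$ be the orthogonal projection onto these
frequencies. It is the convolution with the point spread function
\[
 P(j)=\frac1N\sum_{\omega\in\Omega}e^{i\omega\cdot j},
\]
whose values at $j\ne0$ are the \emph{sidelobes}. The compression rate is
$\alpha=\lim|\Omega|/N$, and the reconstruction scheme is
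\begin{equation}\label{eq:rec}
 \text{minimize } E(x)\quad\text{subject to } Px=Px^0 .
\end{equation}

For Gaussian measurements, the $\ell_1$ cost, and i.i.d.\ signals with a
fraction $\rho$ of non-zero entries, the limit is the Donoho--Tanner value
\cite{Donoho,KWT}
\begin{equation}\label{eq:DT}
 \alpha_0(\rho)=\min_{\tau\ge0}
 \big\{\rho(1+\tau^2)+(1-\rho)\,\E(|g|-\tau)_+^2\big\},\qquad g\sim N(0,1).
\end{equation}
The same value is observed for many other matrices \cite{DT}. Takeda and
Kabashima \cite{TK} pointed out that no necessary and sufficient condition
for this universality was known. To explore it, they derived a replica
formula for correlated signals and general costs under Gaussian
measurements. They also expected that allowing a vanishing error per
component would not move the limit.

The Gaussian case is now rigorous, including TV and correlated designs
\cite{ALMT,Zhang,Huang}. Universality is known for independent entries
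\cite{OT}, and for iterative algorithms on semi-random and some deterministic
matrices \cite{DLS,GJKP}. The closest result to ours is that of Chen
\emph{et al.} \cite{Chen}. They prove \eqref{eq:DT}, for uniformly random
supports and signs, for any matrix whose centered row-space projection has
columns of $\ell_4$-norm $O(N^{-1/4})$. This excludes variable densities,
radial lines and lattice-like patterns. In imaging, the size of the sidelobes
is a standard heuristic measure of quality \cite{LDP}, and colored Gaussian
aliasing has been observed numerically \cite{MHMT}. The recovery guarantees
\cite{KW,Poon,BBW} are sufficient conditions for random patterns, with
logarithmic factors.

The purpose of this article is to treat \emph{all} masks.
Theorem~\ref{th:formula} gives the counterpart of the formula of \cite{TK}
for strongly convex costs, with no randomness or incoherence assumed of
$\Omega$. Theorem~\ref{th:crit} derives the critical condition for stable
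reconstruction when the jump set has finite range. It also gives a condition
for perfect reconstruction, and an example shows that the two criteria can
differ. Theorem~\ref{th:univ} answers the universality question for Fourier
masks, where universality is required of a mask and of its random
enlargements.

The setting also has practical relevance, because acquisition patterns are
usually structured. Corollary~\ref{cor:radial} applies the results to the
radial pattern of \cite{CRT}, for random images of finite range.

\section{Decoupling analysis: A general formula}

\subsection{The profile of a mask}

A sidelobe of order one ties together sites that may be far apart. We
therefore enlarge the lattice. Let $G\supset\Z^d$ be a countable abelian
group, and let $\int$ denote the Haar average over its compact dual
$\widehat G$. Let $p:\widehat G\to[0,1]$ be even, with Fourier coefficients
$k(a)$, $a\in G$. We call $(G,p)$ a \emph{profile} of a sequence of masks if
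there are maps $\iota_n:G\to\Lambda$, equal to reduction modulo $n$ on
$\Z^d$, such that:
\begin{enumerate}
\item for fixed $a,b$ and large $n$,
$\iota_n(a+b)=\iota_n(a)+\iota_n(b)$, and $\iota_n(a)\ne0$ if $a\neq0$;
\item $P(\iota_n(a))\to k(a)$ for each $a$;
\item for each $\epsilon>0$ there is a finite $A\subset G$ with
$\limsup_n\max_{j\notin\iota_n(A)}|P(j)|\le\epsilon$.
\end{enumerate}
This is a limiting form of arithmetic regularity \cite{Green,Szegedy}.

\emph{Every sequence of masks has a subsequence with a profile.} Indeed,
order the sites by decreasing $|P(j)|$. Since $\sum_jP(j)^2\le1$, the $i$-th
value is at most $i^{-1/2}$. Map $\Z^d\oplus\bigoplus_{i\ge1}\Z$ to
$\Lambda$ by sending the $i$-th extra generator to the $i$-th site (to $0$
if $i>N$). Along a diagonal subsequence, the image of each element is
eventually zero or eventually non-zero, and the value of $P$ at it
converges. Let $G$ be the quotient by the elements of the first kind. Both
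$k$ and $\delta_0-k$ are positive definite, so Bochner's theorem provides
$p$.

For example, independent sampling with a continuous probability $p(\omega)$
has profile $(\Z^d,p)$, by Hoeffding's inequality. If $d=1$, $n$ is even,
and the even and odd frequencies are sampled with different probabilities,
then $G=\Z\times\Z/2\Z$ and $p$ takes these two values.

\subsection{The formula}

Let $w=(w_j)_{j\in\Lambda}$ be i.i.d.\ standard Gaussian. Each $w_j$ can
encode any auxiliary variables that we need at site $j$. A \emph{field} is
a sequence, indexed by $n$, of translation-equivariant maps
$w\mapsto(y_j)_{j\in\Lambda}$. For stationary fields we write
$\ip y{y'}=\E\,y_0\cdot y'_0$ and $\|y\|^2=\ip yy$. On vectors indexed by
$\Lambda$, $\|\cdot\|_q$ is the unnormalized $\ell_q$-norm.

A vector-valued field $\xi$ is a \emph{source field} if for each
$\epsilon>0$ there is a fixed square-integrable function $X$ of finitely many
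$w_{\iota_n(a)}$ with $\limsup_n\E|\xi_0-X|^2\le\epsilon$. The same
functions of i.i.d.\ variables $(w_a)_{a\in G}$ converge to a stationary
field on $G$, also denoted by $\xi$. When only $a\in\Z^d$ are used, it
consists of independent copies on the cosets of $\Z^d$.

For jointly stationary fields on $G$, $S_{hg}$ denotes the density on
$\widehat G$ with Fourier coefficients $\E\,h_ag_0$, and $S_h=S_{hh}$. A
field with a spectral density is centered. Functions on $\widehat G$ act on
fields as filters. Let $K_p$ be the set of square-integrable real fields $h$
that are jointly stationary with $\xi$ and with a standard Gaussian white
noise $g$ \emph{independent of} $\xi$, have a spectral density, and satisfy
\begin{equation}\label{eq:K}
 \re S_{hg}\ge\sqrt{p\,S_h}\qquad\text{a.e. on }\widehat G .
\end{equation}

Let $D\ne0$ be a fixed vector of $m$ real finite filters on $\Z^d$, so that
$(Dh)_j\in\R^m$.

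\begin{theorem}\label{th:formula}
Suppose that the masks have profile $(G,p)$ and that $\xi$ is a source field.
Let $f(\xi,u)$ be continuous, with $|f|\le C(1+|\xi|^2+|u|^2)$ and with
$f-c|u|^2$ convex in $u\in\R^m$ for some $c>0$. Then, in $L^1$,
\begin{equation}\label{eq:formula}
 \frac1N\min_{Ph=0}\sum_jf\big(\xi_j,(Dh)_j\big)\ \longrightarrow\
 \inf_{h\in K_p}\E f\big(\xi_0,(Dh)_0\big).
\end{equation}
\end{theorem}

Three comments are in order. First, taking $h=x-x^0$, $\xi=Dx^0$, and for
$D$ a list of shifts, we obtain the minimum in \eqref{eq:rec} for a strongly
convex local cost. Second, \eqref{eq:formula} is a decoupling principle. A
Gaussian matrix imposes a single bound on the angle between the error and a
white noise \cite{Gordon}. A mask imposes one such bound at each point of
$\widehat G$, and coherent aliasing makes distinct copies of the signal
interact. Third, by Jensen's inequality one may restrict $h$ to functions of
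$(\xi,g)$. The right hand side is then a convex problem.

The cones are dual in the following sense. If $h\in K_p$ and $v\in K_{1-p}$
with the same $g$, then
\begin{equation}\label{eq:angle}
 \re S_{hv}\ge0 .
\end{equation}
Indeed, the real part of the spectral matrix of $(h,v,g)$ is a Gram matrix.
In it, $h$ and $v$ make angles with $g$ of at most $\arccos\sqrt p$ and
$\arccos\sqrt{1-p}$, whose sum is $\pi/2$.

\subsection{Proof of Theorem \ref{th:formula}}

We use two facts about functions $F$ of a standard Gaussian vector. The first
is the Poincar\'e inequality in the form \cite{Pisier}
\begin{equation}\label{eq:poinc}
 \|F-\E F\|_{L^q}\le C\sqrt q\,\|\nabla F\|_{L^q},\qquad q\ge2 .
\end{equation}
The second is that the total variation distance from $F$ to the normal law
with the same mean and variance is at most \cite{Chatterjee}
\begin{equation}\label{eq:second}
 2\sqrt5\,\big(\E|\nabla F|^4\big)^{1/4}
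 \big(\E\|\nabla^2F\|_{\rm op}^4\big)^{1/4}\big/\Var F .
\end{equation}

Choose even trigonometric polynomials $p^{(i)}:\widehat G\to[0,1]$ converging
to $p$ in $L^2$. Through $\iota_n$, each defines a convolution on $\Lambda$.
Its spectrum lies in $[0,1]$ for large $n$: on the support of its kernel,
$\iota_n$ agrees with a homomorphism of a finitely generated subgroup, and
characters of this subgroup extend to $G$. Let $p_n$ be this convolution for
an index $i(n)\to\infty$ growing slowly enough, and put $M=P-p_n$. Then
\begin{equation}\label{eq:M}
 \|M\|_{\rm op}\le1,\qquad\max_j|M_{0j}|\to0,\qquad
 M^2=p_n(1-p_n)+(1-2p_n)M .
\end{equation}
Below, a Lipschitz field is a Lipschitz map between Euclidean spaces, with a
constant independent of $n$.

\begin{lemma}\label{lem:words}
Let $V_1,\dots,V_k$ be diagonal matrices whose diagonals are centered,
uniformly bounded Lipschitz fields. Let $b^k$ be the row of
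$MV_1M\cdots V_kM$ indexed by $0$. Then $\E\|b^k\|_4^4\to0$.
\end{lemma}

\begin{proof}
The case $k=0$ follows from \eqref{eq:M}. We use induction on $k$. Put
$B_i=MV_{i+1}\cdots V_kM$. For a deterministic vector $y$, the chain rule
gives
\begin{equation}\label{eq:chain}
 |\nabla(b^k\cdot y)|^2\le C\sum_{i=1}^k\sum_j(b^{i-1}_j)^2(B_iy)_j^2 .
\end{equation}
The rows and columns of $B_i$ have bounded Euclidean norms. Taking coordinate
vectors for $y$ and using Cauchy--Schwarz, we get
$\sum_l|\nabla b^k_l|^4\le C\sum_{i<k}\|b^i\|_4^4$. Hence
$\E\|b^k-\E b^k\|_4^4\to0$ by \eqref{eq:poinc}.

By stationarity, $\E[V_1B_1]$ is a convolution, so it commutes with $M$. If
$b'$ is the row of $B_1$ indexed by $0$, it follows that
\[
 \|\E b^k\|_2\le\big\|\E[(V_1)_{00}\,b']\big\|_2
 \le C\sup_{\|y\|_2=1}\Var(b'\cdot y)^{1/2},
\]
where we used that $V_1$ is centered. By \eqref{eq:chain} for the shorter
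word $B_1$, this variance is bounded by a constant times the expected squared
maximum norms of rows of still shorter words. It therefore tends to zero.
\end{proof}

From now on, limits are taken along a fixed free ultrafilter. The resulting
value \eqref{eq:formula} does not depend on the ultrafilter, so ordinary
convergence will follow.

A \emph{program} is a finite sequence of fields $z^0=w$ and $z^t=My^t$ for
$t\ge1$. Here $y^t_j$ is a fixed function $F_t$ of finitely many
$z^s_{j+\iota_n(a)}$ with $s<t$, and $F_t$ has bounded continuous first and
second derivatives. We require $F_t$ to be \emph{reduced}: the expectations
of $F_t$, and of its partial derivatives in the variables with $s\ge1$, tend
to zero. This is the divergence-free condition of \cite{MaPing,DLS}, imposed
at every displacement. All these fields are Lipschitz, and two programs can
be concatenated.

\begin{lemma}\label{lem:gauss}
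The variables $z^t_{\iota_n(a)}$ converge jointly, with all moments, to
centered Gaussian variables. Those with $t\ge1$ become independent of $w$.
\end{lemma}

\begin{proof}
Let $T^{ts}$ be the derivative of $z^t_0$ with respect to an additive
perturbation of $y^s$. Expand it by the chain rule and move all shifts to the
right. Up to shifts, it becomes a finite sum of rows of words
$MV_1M\cdots V_kM$, whose diagonal factors are partial derivatives of the
functions $F$. Centering these factors costs $o(1)$ in operator norm. By
Lemma~\ref{lem:words}, $\E\|T^{ts}\|_\infty^4\to0$.

The Hessian of $z^t_0$ in $w$ is a finite sum of matrices
$J^{\rm T}\mathrm{diag}\big(T^{ts}_j(\partial^2F_s)_j\big)J'$, where $J,J'$
are Jacobians of shifted fields of the program. Its operator norm is at most
$C\max_s\|T^{ts}\|_\infty$. So \eqref{eq:second} gives a Gaussian limit,
possibly degenerate, for every linear combination of the variables. The means
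tend to zero, and \eqref{eq:poinc} bounds the moments. Finally,
$|\E\,z^t_0w_j|=|\E\,\partial z^t_0/\partial w_j|
\le C\sum_s\E\|T^{ts}\|_\infty\to0$.
\end{proof}

Let $\cA^\circ$ consist of all local functions of programs, with the same
smoothness but not necessarily reduced. Let $\cA$ be its closure in the
Hilbert space of fields with norm $\lim\|y\|$, and let $\cA_0$ be the centered
part of $\cA$. The group $G$ acts unitarily on $\cA$. The space $\cA$ contains
the source fields. By Lemma~\ref{lem:gauss}, squares of its elements are
asymptotically uniformly integrable. Hence $\cA$ is closed under continuous
functions of linear growth.

For $y\in\cA^\circ$ and any kernel $b$ on $\Lambda$, \eqref{eq:poinc} gives
\[
 \|b*(y-\E y_0)\|\le C_y\|b\|_2 .
\]
By approximation, this has four consequences. Elements of $\cA_0$ have
spectral densities on $\widehat G$. The operator $p_n$ acts on $\cA_0$ as the
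filter $p$. Riemann-integrable multipliers in $\omega$ preserve $\cA$ and act
as the corresponding filters. Spatial averages converge to expectations.

Let $\cG\subset\cA_0$ be the closed span of the shifts of all $z^t$ with
$t\ge1$, and let $\Pi$ be the projection onto $\cG$. The whole effect of the
mask is contained in the following identity.

\begin{lemma}\label{lem:two}
$P$ preserves $\cA$, and $(P-\Pi)^2=p$ on $\cA_0$.
\end{lemma}

\begin{proof}
Let $\cN$ be the closure of the reduced functions. Subtracting a constant and
a linear term makes any function reduced. Gaussian integration by parts and
Lemma~\ref{lem:gauss} give $\cN\perp\cG$. Thus $\cA_0=\cG\oplus\cN$, and both
summands are invariant under filters. By definition, $M\cN$ is a dense
subspace of $\cG$. For $y\in\cN$, \eqref{eq:M} gives
$M(My)=p(1-p)y+(1-2p)My$. So $M$ preserves $\cA_0$, and
\[
 \Pi^\perp M\Pi^\perp=0,\qquad \Pi M\Pi=(1-2p)\Pi .
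\]
Since $P=p+M$, we obtain
$(P-\Pi)^2=\Pi(1-P)\Pi+\Pi^\perp P\Pi^\perp=p\Pi+p\Pi^\perp$. On constants,
$P$ is the identity.
\end{proof}

Suppose that $h\in\cA$ and $Ph=0$. Then $h\in\cA_0$, because $0\in\Omega$.
Applying Lemma~\ref{lem:two} to filtered versions of $h$ gives
$S_{h,\Pi h}=S_{\Pi h}=pS_h$. In the limiting joint law on $G$, the field
$\Pi h$ is Gaussian and independent of $w$. Define $g=S_{\Pi h}^{-1/2}\Pi h$
on the frequencies where $S_{\Pi h}>0$, and complete it by an independent
white noise on the others. Then $S_{hg}=\sqrt{pS_h}$, so the limit of $h$ lies
in $K_p$. In the same way, if $v\in\cA_0$ and $Pv=v$, then
$S_{\Pi v}=(1-p)S_v$ and the limit of $v$ lies in $K_{1-p}$.

We can now prove \eqref{eq:formula}. Replacing $f$ by its Moreau envelope in
$u$, with parameter $\delta$, changes it by $O(\delta)(1+|\xi|^2+|u|^2)$. We
may therefore assume that $\nabla_uf$ is continuous, of linear growth, and
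Lipschitz in $u$. Put
\[
 \cU=\{Dh:Ph=0\}.
\]
The projection onto $\cU$ is $Q=\widetilde D(1-P)\widetilde D^*$. Here
$\widetilde D$ has the symbol $\widehat D/|\widehat D|$, set to zero where
$\widehat D=0$. This symbol is Riemann integrable, so $Q$ preserves $\cA^m$.

Let $u$ minimize $\lim\E f(\xi_0,u_0)$ over the Hilbert space $Q\cA^m$, and
call the minimum $f_*$. The field $\phi=\nabla_uf(\xi,u)$ lies in $\cA^m$, so
$Q\phi=0$ there. At finite $n$, strong convexity shows that
$\sum_jf(\xi_j,u_j)$ exceeds the minimum over $\cU$ by at most
$C\|Q\phi\|_2^2$, which has expectation $o(N)$. Thus the left hand side of
\eqref{eq:formula} converges to $f_*$.

The limit of $h=\widetilde D^*u$ lies in $K_p$. So does
$h^\epsilon=|\widehat D|^{-1}1_{\{|\widehat D|>\epsilon\}}h$, and
$Dh^\epsilon\to u$ as $\epsilon\to0$. Hence the infimum is at most $f_*$.

Conversely, the centered part $v$ of $D^*\phi$ satisfies $Pv=v$. Its limit
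lies in $K_{1-p}$, with some noise $g$. Couple any $h'\in K_p$ to
$(u,\phi)$ so that they share $(\xi,g)$ and are conditionally independent
given it. Convexity, the relation $\ip\phi u=0$, and \eqref{eq:angle} give
\[
 \E f(\xi_0,(Dh')_0)\ge f_*+\ip\phi{Dh'-u}=f_*+\ip v{h'}\ge f_* .
\]
This completes the proof. \qed

\section{Application: Signals with sparse differences}

\subsection{Model definition}

Partition the $m$ components of $D$ into blocks. A \emph{bond} $e$ is a site
together with a block. We take
\[
 E(x)=\sum_e|(Dx)_e| ,
\]
with the Euclidean norm in each block. This includes the $\ell_1$-norm,
isotropic and anisotropic TV, and higher differences. Let $\zeta_e$ be the
indicator of $(Dx^0)_e=0$. Let $\sigma_e=(Dx^0)_e/|(Dx^0)_e|$, with
$\sigma_e=0$ if $\zeta_e=1$. The directional derivative of $E$ at $x^0$ along
$h$ is, with $u=Dh$,
\[
 \Psi(u)=\sum_e\big(\sigma_e\cdot u_e+\zeta_e|u_e|\big).
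\]
We write $\psi(u)$ for the part of this sum at site $0$.

We assume that $\xi=(x^0,\sigma,\zeta)$ is a source field, and that in its
limit $\sigma$ and $\zeta$ are still related to $x^0$ as above. A field has
\emph{finite range} if its value at $j$ is a fixed function of i.i.d.\ site
labels within a fixed distance of $j$ in $\Lambda$. We assume that $\zeta$
has finite range and that $\E\zeta_e>0$ for every block. Examples are i.i.d.\
sparse signals, images made of randomly placed shapes of bounded size, and
the sparse autoregressive model of \cite{TK}.

We call the reconstruction \emph{stable} if there are $c>0$ and
$\epsilon_n\to0$ such that, with probability tending to one, every feasible
$x$ satisfies
\begin{equation}\label{eq:stable}
 E(x)-E(x^0)\ge c\|u\|_1-\epsilon_n\sqrt N\|u\|_2,\qquad u=D(x-x^0).
\end{equation}
By convexity and scaling, it is equivalent to put $\Psi(u)$ on the left.
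Under \eqref{eq:stable}, every feasible $x$ with $\|u\|_2^2=O(N)$ and
$E(x)\le E(x^0)$ has a vanishing error per component in $Dx$. This is a
quantitative version of the criterion of \cite{TK}.

We call the reconstruction \emph{perfect} if one can take $\epsilon_n=0$.
Every minimizer then satisfies $Dx=Dx^0$. For the $\ell_1$-norm and for TV,
this means $x=x^0$.

\subsection{Critical condition}

Define
\[
 \Gamma(p)=\inf\{\E\,\psi(Dh):h\in K_p,\ \|Dh\|=1\},
\]
which is non-decreasing in $p$. For perfect reconstruction we use one more
condition on the masks: there are real even weights $\nu$ on $\Omega$,
bounded uniformly in $n$, such that
\begin{equation}\label{eq:inc}
 \mu:=\max_j\Big|\delta_{j0}-\frac1N\sum_{\omega\in\Omega}
 \nu(\omega)e^{i\omega\cdot j}\Big|=O\big((\log N)^{-\theta}\big).
\end{equation}
This condition permits coherent aliasing. For instance, it holds for any mask
after a fixed positive fraction of all frequencies is added at random.

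\begin{theorem}\label{th:crit}
Let the signal be as above and let the masks have profile $(G,p)$.
\begin{enumerate}
\item[(a)] If $\Gamma(p)<0$, there is $c>0$ such that, with probability
tending to one, every solution of \eqref{eq:rec} has $\|x-x^0\|_1\ge cN$.
\item[(b)] If $\Gamma(p)>0$, the reconstruction is stable.
\item[(c)] If $\Gamma(p)>0$, $(\sigma,\zeta)$ has finite range, and
\eqref{eq:inc} holds with $\theta>2$, the reconstruction is perfect. If the
site labels take finitely many values, $\theta>1$ suffices.
\item[(d)] Suppose that \eqref{eq:stable} holds, for some $c>0$ and
$\epsilon_n\to0$, with probability not tending to zero. Then
$\Gamma(\min(1,p+\eta))>0$ for every $\eta>0$.
\end{enumerate}
\end{theorem}

Thus $\Gamma(p)>0$ is sufficient for stability, and it is necessary up to an
arbitrarily small increase of $p$.

The condition $\theta>1$ cannot be replaced by $\theta=1$. Take $d=1$, the
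$\ell_1$ cost, and i.i.d.\ entries equal to $\pm1$ with probability $\rho/2$
each and to $0$ otherwise, where $0<\rho<1$. Let $n=lK^l$ with a fixed
integer $K>2/\rho$. Omit only the frequencies whose index is a non-zero
multiple of $l$. Then $p\equiv1$, so every $h\in K_p$ is a filter of $g$ and
$\Gamma=(1-\rho)\sqrt{2/\pi}>0$. Also $\mu\le1/l=O(1/\log N)$ with $\nu=1$.
The subgroup of order $l$ has $K^l$ cosets. With probability tending to one,
$x^0\equiv1$ on one coset and $x^0\equiv-1$ on another. Setting both cosets to
zero preserves the data and lowers the cost. The reconstruction is therefore
stable but not perfect.

\begin{proof}[Proof of (a)]
Apply Theorem~\ref{th:formula} to the sum, over the bonds at a site, of
$|(Dx^0)_e+u_e|-|(Dx^0)_e|+|u_e|^2$. A small multiple of an $h\in K_p$ with
$\E\psi(Dh)<0$ makes the infimum negative. The minimal cost is then at most
$E(x^0)-c'N$ with probability tending to one, while
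$E(x^0)-E(x)\le C\|x-x^0\|_1$.
\end{proof}

\begin{proof}[Proof of (d)]
Put $p'=\min(1,p+\eta)$. Take $h\in K_{p'}$ and $u=Dh$ with $\|u\|=1$. Split
$u=u'+u''$ into its parts on $\{p'<1\}$ and $\{p'=1\}$. By \eqref{eq:K}, $u''$
is a filter of $g$, so it is Gaussian and independent of $\xi$. Hence
$\E\psi(u)\ge c_1\|u''\|-C\|u'\|$. It remains to treat the case
$\|u'\|\ge\delta$, for a fixed small $\delta>0$.

With an independent white noise $g'$, set
\[
 g^1=\sqrt{p/p'}\,g+\sqrt{1-p/p'}\,g',\qquad
 g^2=\sqrt{1-p/p'}\,g-\sqrt{p/p'}\,g' .
\]
These are independent white noises, and $h$ satisfies \eqref{eq:K} for $p$
and $g^1$. The Gaussian field $\gamma=D\big(1_{\{p'<1\}}\sqrt{S_h}\,g^2\big)$
has $\|\gamma\|\le1$ and $\ip\gamma u\ge\sqrt\eta\,\delta^2$. Approximate its
filter by a finite one and truncate its values. This gives a local function
$b$ of $g^2$ with $\ip bu\ge\sqrt\eta\,\delta^2/2$, whose components are
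bounded by some $K=K(\eta,\delta)$.

Adjoin $b$ to the source, computing it at finite $n$ from an auxiliary white
noise. On the event \eqref{eq:stable}, the minimum over $y\in\cU$ of
$\frac12\|y\|_2^2+\Psi(y)-(c/K)\sum_jb_j\cdot y_j$ is at least
$-\epsilon_n^2N/2$. So the corresponding infimum in Theorem~\ref{th:formula}
is zero. Testing it with small multiples of $h$ yields
$\E\psi(u)\ge c\sqrt\eta\,\delta^2/(2K)$.
\end{proof}

\subsection{Stable and perfect reconstruction}

We prove (b) and (c) together. Let $\cB$ be the set of $u\in\cU$ with
$\sqrt N\|u\|_2\le1$ in case (b), and with $\|u\|_1\le1$ in case (c). Using a
minimal residual, and smoothing the data on which it depends, are ideas of
\cite{Chen}. The repeated truncation below is in the spirit of \cite{LV}.

\begin{lemma}\label{lem:margin}
Let $(\sigma',\zeta')$ be a bounded source field with $\zeta'\ge0$ and
$\|\sigma'-\sigma\|+\|\zeta'-\zeta\|<\Gamma(p)$. In case (c), suppose that it
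has finite range, with finitely many labels if $\theta\le2$. Let $\Psi'$ be
$\Psi$ with these coefficients. Then $\E\sup_{u\in\cB}(-\Psi'(u))\to0$.
\end{lemma}

\begin{proof}
Let $y$ minimize $\frac12\|y\|_2^2+\Psi'(y)$ over $\cU$. By homogeneity, the
minimum is $-\frac12\|y\|_2^2$. The margin assumption makes the infimum in
Theorem~\ref{th:formula} zero. Together with the optimality of $y$ and the
subadditivity of $\Psi'$, this gives
\begin{equation}\label{eq:res}
 \|y\|\to0,\qquad-\Psi'(u)\le\sum_jy_j\cdot u_j\quad(u\in\cU).
\end{equation}
Cauchy--Schwarz now proves case (b).

\emph{Smoothing.} In case (c), attach independent uniform variables
$s_j\in[0,1]$ to the sites. Let $b\ge0$ be Lipschitz, with $b(0)=0$ and
$\int_0^1b=1$. Multiply the coefficients at $j$ by the product of $b(s_i)$
over the window on which they depend. If $b$ is close to $1$ in $L^2$, the
margin assumption persists. The average of the new $\Psi'$ over $s$ is the
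old one. By Jensen's inequality it suffices to treat the new one, to which
\eqref{eq:res} applies.

By strong convexity, $y$ is a Lipschitz function of the coefficients. Hence it
is a Lipschitz function of $s$, uniformly in $n$ and in the labels. Moreover,
it does not depend on the label at $j$ when $s_j=0$. Every scalar function $F$
with these two properties satisfies
\begin{equation}\label{eq:star}
 \|F-\E F\|_{L^q}\le Cq^\gamma\|\nabla_sF\|_{L^q},\qquad q\ge2,
\end{equation}
with $\gamma=1$, and with $\gamma=1/2$ for finitely many labels.

To see this, note that on one site
$\Var F\le\E(F-F|_{s=0})^2\le\E(\partial_sF)^2$. This inequality tensorizes.
Applied to $|F|^{q/2}$ with $F$ centered, it gives
$\|F\|_{L^q}^2\le\|F\|_{L^{q/2}}^2+\frac14q^2\|\nabla_sF\|_{L^q}^2$, and
iteration gives $\gamma=1$. For finitely many labels, cut $[0,1]$ into
intervals whose lengths are their probabilities. Let $s_j$ be the tent
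function on each interval. Parametrizing $[0,1]$ by a Gaussian variable, we
can apply \eqref{eq:poinc}.

\emph{Truncation.} We treat each scalar component of $y$ separately. Let $W$
be the convolution with symbol $1-\nu1_\Omega$. It has bounded norm, its
entries are at most $\mu$ in size, and it fixes each component of every
$u\in\cU$. Fix $0<\tau<1$ and put $\tau_k=2^{-k}\tau$. Define
\[
 y^0=y,\qquad y^{k+1}=W\big[(|y^k|-\tau_k)_+\sgn y^k\big].
\]
For $u\in\cB$ and every $k$, we have
$\sum_jy_ju_j\le2\tau+\|y^k\|_\infty$. The Lipschitz constant $L_k$ of $y^k$
grows at most exponentially in $k$.

Put $e_k=\|(|y^k|-\tau_k/2)_+\|$ and
$H^2=\sum_jW_{0j}^2(|y^k_j|-\tau_k/2)_+^2$. Then
\[
 |\E y_0^{k+1}|\le Ce_k,\qquad|\nabla_sy_0^{k+1}|\le2L_kH/\tau_k,\qquad
 \E H\le Ce_k,\qquad|\nabla_sH|\le\mu L_k .
\]
Two applications of \eqref{eq:star} give a constant $A$, independent of $n$,
$k$ and $q$, such that
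\begin{equation}\label{eq:tower}
 6\,\|y_0^{k+1}\|_{L^q}/\tau_{k+1}\le A^{k+1}\big(q\,e_k+q^{2\gamma}\mu\big).
\end{equation}
If the right hand side is at most $1$, Markov's inequality gives
$e_{k+1}\le\exp(-q/2)$.

Choose a large constant $q_0$ and put $q_{k+1}=\min(\exp(q_k/4),\log N)$. Stop
when $q_k=\log N$, which happens for $k=o(\log\log N)$. Since
$\theta>2\gamma$, the term containing $\mu$ in \eqref{eq:tower} is at most
$1/2$ at all these steps, for large $n$. The other term is at most $1/2$ at
$k=0$, because $e_0\to0$. At later steps it is, by induction, at most
$A^{k+1}\exp(-q_{k-1}/4)\le1/2$. At the last step,
$\E\|y^{k+1}\|_\infty\le N^{1/q_k}\|y_0^{k+1}\|_{L^{q_k}}\le\tau$. Since
$\tau$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
Lemma~\ref{lem:margin} with $\sigma'=\sigma$ and $\zeta'=(1-\eta)\zeta$, for
small $\eta>0$, gives
$\E\sup_\cB[\eta\sum_e\zeta_e|u_e|-\Psi(u)]\to0$. It therefore suffices to
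show, for each scalar component $i$ and some $c>0$, that
\begin{equation}\label{eq:flat}
 \E\sup_{u\in\cB}\Big[c\sum_j|u_{j,i}|-\sum_e\zeta_e|u_e|\Big]\to0 .
\end{equation}
In case (c), the resulting error $o(1)\|u\|_1$ is absorbed into the constant.

Let $r$ be the range of $\zeta$. Mark the sites independently with a small
fixed probability. Let $Z$ be the set of marked sites with no other mark
within distance $2r$, and let $Z^+$ be its $2r$-neighborhood. Let $Y(u)$ be
the sum of $\zeta_e|u_e|$ over the bonds outside $Z^+$.

Take independent uniform signs $\varepsilon_j$. Keep the coefficients
$(\sigma,\zeta)$ outside $Z^+$. Inside $Z^+$ set them to zero, except that
$\sigma'_{j,i}=-\varepsilon_j$ for $j\in Z$. Lemma~\ref{lem:margin} applies.
Apply it again with $-\varepsilon$ and $-u$, and add the two conclusions. The
terms containing $\sigma$ cancel, and we obtain
\begin{equation}\label{eq:rad}
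 \E\sup_{u\in\cB}\Big[\sum_{j\in Z}\varepsilon_ju_{j,i}-Y(u)\Big]\to0 .
\end{equation}
By the contraction principle with an additive term \cite{MZ}, the left hand
side does not increase if each $u_{j,i}$ in the sum is replaced by a
$1$-Lipschitz function of it, chosen independently of $\varepsilon$.

Condition on the marks and on the labels at distance greater than $r$ from
$Z$. This fixes the function $Y$. Let $\zeta_j$ be the indicator for the block
containing $i$. The variables $\zeta_j$, $j\in Z$, remain independent, with a
common mean $c_0>0$. Let $\zeta_j^*$ be independent copies. Symmetrization
gives
\[
 \E\sup_\cB\Big[\sum_{j\in Z}(c_0-\zeta_j)|u_{j,i}|-Y(u)\Big]
 \le\E\sup_\cB\Big[\sum_{j\in Z}\varepsilon_j|\zeta_j^*-\zeta_j||u_{j,i}|
 -Y(u)\Big],
\]
which tends to zero by contraction and \eqref{eq:rad}. Hence
$\E\sup_\cB[c_0\sum_{j\in Z}|u_{j,i}|-\sum_e\zeta_e|u_e|]\to0$. The marks are
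independent of the signal. Averaging over them inside the supremum proves
\eqref{eq:flat} with $c=c_0\Pr(0\in Z)$.
\end{proof}

\subsection{The condition for universality}

Let $D$ be the identity. Let the entries of $x^0$ be i.i.d., symmetric, square
integrable, and non-zero with probability $\rho\in(0,1)$. Suppose that
$|\Omega|/N\to\alpha\in(0,1)$. For $0<\lambda\le1$, the \emph{random
enlargement} $\Omega^\lambda$ adds each missing pair $\pm\omega$ independently
with probability $1-\lambda$. Thus $\Omega^1=\Omega$, and the rate is
$\alpha_\lambda=1-\lambda(1-\alpha)$. By Hoeffding's inequality, a profile
$(G,p)$ almost surely becomes $(G,1-\lambda(1-p))$.

\begin{theorem}\label{th:univ}
If $\max_{j\ne0}|P(j)|\to0$, then for each $\lambda$ the reconstruction from
$\Omega^\lambda$ is stable when $\alpha_\lambda>\alpha_0(\rho)$, and it fails
as in Theorem~\ref{th:crit}(a) when $\alpha_\lambda<\alpha_0(\rho)$.

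Otherwise, along a subsequence and for every sufficiently small $\lambda$, it
fails as in Theorem~\ref{th:crit}(a) for some $\rho$ with
$\alpha_\lambda>\alpha_0(\rho)$.
\end{theorem}

By Theorem~\ref{th:crit}(c), sidelobes of size $O((\log N)^{-1-\epsilon})$
give perfect reconstruction above $\alpha_0(\rho)$. For comparison, the
hypothesis of \cite{Chen} forces them to be $O(N^{-1/4})$.

Put $\br=1-\rho$ and $t=1-\alpha_0(\rho)$. Let $\tau$ be the minimizer in
\eqref{eq:DT}, and let $\clip$ denote truncation to $[-\tau,\tau]$. The field
$v^0=\tau\sigma+\zeta\clip g$ has $\|g-v^0\|^2=\alpha_0$. Stationarity in
$\tau$ says that $\ip{v^0}{g-v^0}=0$. Therefore
\begin{equation}\label{eq:tau}
 \rho\tau=\br\,\E(|g_0|-\tau)_+,\qquad
 \|v^0\|^2=\ip{v^0}g=\br\Pr(|g_0|<\tau)=t .
\end{equation}
The next lemma allows correlated signs, for later use.

\begin{lemma}\label{lem:cert}
Let $D$ be a single filter, let $\zeta$ be i.i.d.\ with mean $\br$, and let
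$\sigma$ have a bounded spectral density. Put
\[
 p_0=1-\frac{t^2}{t+\tau^2(S_\sigma-\rho)} .
\]
If $p\ge p_0+\epsilon$ for some $\epsilon>0$, then $\Gamma(p)>0$.
\end{lemma}

\begin{proof}
Let $h\in K_p$ and $u=Dh$, with $\|u\|=1$. After applying a unimodular filter
to $g$, we have $u\in K_p$. Put $I=\int\sqrt{S_u}$. We have $S_{v^0g}=t$ and
$S_{v^0}=t^2/(1-p_0)\ge t^2$. The argument for \eqref{eq:angle} now leaves a
fixed positive angle to spare. Thus $\tau\E\psi(u)\ge\ip{v^0}u\ge cI$.

The Gaussian field $\gamma=(\re S_{ug})g$ has
$\ip\gamma u=\|\gamma\|^2\in[\epsilon,1]$. The field $(\zeta-\br)\gamma$ is
white with variance at most one, so $\E\zeta_0\gamma_0u_0\ge\br\epsilon-I$.
Truncating $\gamma_0$ at a large fixed level $K$ gives
$K\,\E\zeta_0|u_0|\ge\br\epsilon/2-I$. Also $|\ip\sigma u|\le CI$. Hence
$\E\psi(u)\ge c'-C'I$. The two lower bounds together prove the lemma.
\end{proof}

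\begin{proof}[Proof of Theorem \ref{th:univ}]
If the sidelobes vanish, the profile is the constant $\alpha_\lambda$. Here
$p_0=\alpha_0$, so Lemma~\ref{lem:cert} covers $\alpha_\lambda>\alpha_0$. If
$\alpha_\lambda<\alpha_0$, the white field $h=g-v^0-\epsilon\sigma$ lies in
$K_{\alpha_\lambda}$ for small $\epsilon>0$, and $\E\psi(h)=-\epsilon\rho$.

Otherwise, some subsequence has a profile $(G,p)$ with $p$ non-constant. Put
$a=(1-p)/(1-\alpha)$, and let $r_j$, $j\in G$, be its Fourier coefficients.
Then $r_0=1$ and
\[
 R=\sum_{j\ne0}r_j^2<\infty,\qquad J=\sum_{j\ne0}r_j(\arcsin r_j-r_j)>0 .
\]
Choose $\rho$ with $\alpha_0(\rho)=\alpha_\lambda$. The profile of
$\Omega^\lambda$ is then $1-ta$. In the rest of this proof, $c=\sqrt{2/\pi}$
and $\lambda\to0$. By \eqref{eq:tau}, $\tau\to0$, $c\br\sim\tau$ and
$t\sim\tau^2$. We construct $h\in K_{1-ta}$ with
\begin{equation}\label{eq:goal}
 \E\psi(h)\le-\tau t\,\big(J/2+o(1)\big).
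\end{equation}
This suffices. The left hand side remains negative if a small independent
fraction of the support is deleted, and this lowers $\rho$ and
$\alpha_0(\rho)$.

\emph{The trial field.} Write $\sigma=(1-\zeta)\varepsilon$, with uniform
signs $\varepsilon$ independent of $\zeta$. Functions of $a$ act as filters.
Define
\[
 z=\sqrt a\,g,\qquad y=z-\tau(a-1)\varepsilon,\qquad
 b=\clip y-\tau\varepsilon,\qquad v=\tau\varepsilon+\zeta b-\beta z,
\]
where $\beta=\br\Pr(|y_0|<\tau)$. By Gaussian integration by parts, $v$ is
uncorrelated with $g$. It has a spectral density, as does every centered
equivariant function of an i.i.d.\ field. Hence
\[
 h=z'-av,\qquad z'=\sqrt{(1-ta)\,aS_v/t}\;g,
\]
satisfies \eqref{eq:K} for $1-ta$ with equality.

For real $x$, we have $\br\Pr(|z_0+x|<\tau)=t(1+O(x^2))$ and
$\E\clip(z_0+x)^2=\E\clip(z_0)^2+O(\tau^3x^2)$. Since $y-z$ is independent of
$z$ and of size $O(\tau)$, it follows that
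\begin{equation}\label{eq:mom}
 \beta\sim t,\qquad\|v\|^2=t-t^2+o(t^2),\qquad
 \br\,\E\,\varepsilon_0\clip y_j=-\tau t\,r_j(1+o(1)),
\end{equation}
the last uniformly in $j\ne0$. In particular,
\begin{equation}\label{eq:jump}
 \E\,\sigma_0h_0=-\rho\tau+\tau t\,(R+o(1)).
\end{equation}

\emph{Its spectrum.} Write
$v=(\zeta-\br)b+\rho\tau\varepsilon+(\br\clip y-\beta z)$. The first term is
white and uncorrelated with the others. The last term, divided by $t$,
converges in $L^2$ to $c^{-1}\sgn z-z$, which has covariances
$\arcsin r_j-r_j$. With \eqref{eq:mom}, this shows that $(S_v-t)/t^2$
converges in $L^1(\widehat G)$. The Fourier coefficients of the limit are $-1$
at $j=0$ and $\arcsin r_j-3r_j$ elsewhere.

By uniform integrability, $\|z'-z\|=o(\tau)$. Using $\int a^2=1+R$, we also
obtain
\begin{equation}\label{eq:zz}
 \ip z{z'}\le\|z'\|=1+t\big(-1-\tfrac32R+\tfrac12J\big)+o(t).
\end{equation}

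\emph{Its cost.} On the event $\zeta_0=1$, we have
$h_0=(y_0-\clip y_0)+\delta+\delta'$, where
\[
 \delta=(z'-z+\beta az)_0-\sum_{j\ne0}r_j(\zeta_j-\br)b_j,\qquad
 \delta'=-\br\,((a-1)b)_0 .
\]
These expressions do not depend on $\zeta_0$. Put $X=y_0-\clip y_0+\delta$
and $T=\tau+|y_0-z_0|+|\delta|$. Then
\[
 |X|\le(|y_0|-\tau)_++\delta\sgn z_0+2|\delta|\,1_{\{|z_0|\le T\}} .
\]
The first part of $\delta$ is jointly Gaussian with $z_0$ and has norm
$o(\tau)$. Given $(g,\varepsilon)$, the second part is a sum of independent
centered terms, and $|b_j|\le2\tau$. So, given $z_0=x$, the $L^2$-norm of
$\delta$ is $o(\tau)(1+|x|)$, and the $L^4$-norm of $T$ is $O(\tau)(1+|x|)$.
By Cauchy--Schwarz and Markov's inequality, the last term has expectation at
most
\[
 o(\tau)\,\E\big[(1+|z_0|)^3\min(1,\tau^2/z_0^2)\big]=o(t).
\]

The even function $x\mapsto\E(|z_0+x|-\tau)_+$ has second derivative at most
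$c$. Thus $\E(|y_0|-\tau)_+\le\rho\tau/\br+c\tau^2R/2$. Also
$\E\,\delta\sgn z_0=c\,(\ip z{z'}-1+\beta(1+R))$. With \eqref{eq:zz}, these
give
\[
 \E|X|\le\rho\tau/\br+ctJ/2+o(t).
\]

Finally, $\|\delta'\|_{L^2}=O(t)$ and $X\to z_0$ in probability. Hence
\[
 \E|X+\delta'|=\E|X|+\E\,\delta'\sgn z_0+o(t)=\E|X|-ct(R+J)+o(t),
\]
where we used $b/\tau\to\sgn z-\varepsilon$ in $L^2$ and
$\E\sgn z_0\sgn z_j=c^2\arcsin r_j$. Multiplying by $\br$ gives
$\E\zeta_0|h_0|\le\rho\tau-\tau t(R+J/2+o(1))$. Adding \eqref{eq:jump} proves
\eqref{eq:goal}.
\end{proof}

\subsection{Radial lines and the autoregressive model}

Let $d=2$ and let $n$ be odd. Represent the frequencies as $\omega=2\pi k/n$
with $|k_1|,|k_2|<n/2$. Draw $L=\lfloor\kappa n\rfloor$ lines through the
origin, at the angles $\pi l/L$. Sample $k$ if it is within distance $1/2$ of
a line. Put
\[
 p_\kappa(\omega)=\min(1,2\kappa/|\omega|),\qquad
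 \kappa_c=\inf\{\kappa>0:\Gamma(p_\kappa)>0\}.
\]

\begin{corollary}\label{cor:radial}
Consider isotropic or anisotropic TV, and a signal as in
Theorem~\ref{th:crit} for which $(\sigma,\zeta)$ has finite range. If
$\kappa>\kappa_c$, the reconstruction from radial lines is perfect. If
$0<\kappa<\kappa_c$, the probability of \eqref{eq:stable} tends to zero for
every $c>0$ and $\epsilon_n\to0$.
\end{corollary}

\begin{proof}
We show that, for $b=1$ and for $b=1/p_\kappa$, uniformly in $j$,
\begin{equation}\label{eq:vdc}
 \frac1N\sum_\omega b(\omega)\big(1_\Omega(\omega)-p_\kappa(\omega)\big)
 e^{i\omega\cdot j}=O(n^{-1/12}).
\end{equation}
This gives the profile $(\Z^2,p_\kappa)$ and condition \eqref{eq:inc}. The
corollary then follows from Theorem~\ref{th:crit}(c) and (d), because
$\kappa'>\kappa$ implies $p_{\kappa'}\ge\min(1,p_\kappa+\eta)$ for some
$\eta>0$.

Let $\delta=n^{-1/12}$, and discard the $O(\delta N)$ points with
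$\min(|k_1|,|k_2|)<\delta n$. Put $\varphi(k)=(L/\pi)\arg k$. A remaining
point is sampled exactly when the distance from $\varphi(k)$ to $\Z$ is at
most
\[
 (L/\pi)\arcsin\frac1{2|k|}=\frac\kappa{|\omega|}+O(\delta).
\]
Cut the remaining rows into segments of length $H\asymp\delta^3n$. On each
segment, $\kappa/|\omega|$ and $b$ vary by $O(\delta)$. Selberg's polynomials
\cite{Montgomery} bound the sampling indicator above and below by
trigonometric polynomials in $\varphi$. They have degree at most $1/\delta$,
bounded coefficients, and constant terms $p_\kappa+O(\delta)$.

On a segment, $\partial^2\varphi/\partial k_1^2=2Lk_1k_2/(\pi|k|^4)$ varies by
a bounded factor. Its size is between $c\delta^2/n$ and $C/(\delta^2n)$. Van
der Corput's test \cite{Montgomery} bounds an exponential sum of length $H$,
whose phase has second derivative of order $s$, by $O(Hs^{1/2}+s^{-1/2})$. So
each non-constant harmonic, multiplied by any linear phase, sums to
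$O(\sqrt n/\delta)$. Apply this to the lower polynomial and to the difference
of the two polynomials. The segment contributes
$O(\delta H+\sqrt n/\delta^2)=O(\delta H)$, which proves \eqref{eq:vdc}.
\end{proof}

The threshold $\kappa_c$ tends to zero with the density of jumps. Indeed, let
$h\in K_{p_\kappa}$ and $u=Dh$, with $\|u\|=1$. The Gaussian field
$D((\re S_{hg})g)$ has norm at most one, and its inner product with $u$ is at
least $\min p_\kappa$. Truncating it gives $\E|u_0|\ge c(\kappa)>0$. Hence
$\Gamma(p_\kappa)\ge c(\kappa)-2\|1-\zeta\|$.

We finally return to the model of \cite{TK}, driven by periodic innovations.
At each time, with probability $\rho\in(0,1)$, the signal makes one step of a
Gaussian autoregression with parameter $0\le r<1$. Otherwise it pauses. With
$D$ the first difference, $\zeta$ is i.i.d., outside the negligible event that
there are fewer than two steps. Jumps that are $l$ steps apart have
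correlation $-(1-r)r^{l-1}/2$. Thus $S_\sigma$ is continuous and non-constant,
with mean $\rho$. Jensen's inequality gives $\int p_0<\alpha_0(\rho)$ in
Lemma~\ref{lem:cert}. So TV reconstruction from a suitable mask is stable at
a rate strictly below $\alpha_0(\rho)$. For $\rho=1/2$ we have
$\alpha_0=0.8312\ldots$, whereas the estimate in \cite{TK} for Gaussian
measurements and $r=0$ is $0.8491$.

\section{Summary and discussion}

We have shown that, for the stationary sources considered here, an arbitrary
Fourier mask affects the limiting cost and the stability threshold only
through its profile. The large sidelobes determine a group on which copies of
the signal interact. The small ones act together as Gaussian noise. This gave
the threshold for radial lines. It also showed that vanishing sidelobes are
necessary and sufficient for a mask and all its random enlargements to follow
the Donoho--Tanner curve.

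Several questions remain. The quantity $\Gamma$ is defined by an
infinite-dimensional problem, and we have not evaluated $\kappa_c$
numerically. Theorem~\ref{th:univ} does not exclude that a single mask with
persistent sidelobes meets the Donoho--Tanner curve at its own rate. Our proof
of perfect reconstruction needs signs of finite range, so for the
autoregressive model we have proved stability only. Finally,
Lemma~\ref{lem:words} uses translation invariance. Non-stationary images and
general matrices will require further ideas.

\end{document}
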